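# Tearing in Distributed Kernel Gradient Descent for the Minimum Error Entropy Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence results for distributed kernel gradient descent under the minimum error entropy principle let the bandwidth tend to infinity. We ask where the iterates go when the bandwidth is fixed. For the first order Sobolev kernel, the Gaussian window and independent noise, every stationary point of the expected risk is a global minimizer. We show that the algorithm can nevertheless be inconsistent on an open set of targets, including arbitrarily smooth ones. The data-free iterates then learn the target on both sides of a short interval, but with two different additive constants, and the tear between the two parts never closes. For noise given by a mixture of two Gaussians with a common variance we determine exactly the bandwidths at which this happens. The main tool is an inequality that bounds the distance a tear can travel in terms of the decrease of the risk.

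**Keywords.** Distributed learning, minimum error entropy, gradient descent algorithm, invexity, critical bandwidth

## 1 Introduction

In divide and conquer learning, each local machine fits its own data and the outputs are averaged. With the least square loss this procedure retains the minimax rate, both for kernel ridge regression [13] and for kernel gradient descent [9]. Hu, Wu and Zhou [8] obtained the same rate for the minimum error entropy (MEE) principle, whose loss is pairwise and non-convex.

The theorem in [8] requires the bandwidth $h$ to grow polynomially with the sample size, so that the MEE loss becomes a small perturbation of a square loss. Large bandwidths are also used for linear MEE [7], for regularized distributed MEE [5], and in recent work on distributed robust gradient descent [10]. Smaller bandwidths are treated in [4], but for the global minimizer of the empirical risk. In their closing discussion, the authors of [8] recall the invexity result of [12] and ask what invexity could contribute to the error analysis. A differentiable function is invex exactly when all its stationary points are global minimizers [3].

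This leads to a more basic question. *When the MEE risk has no spurious stationary point, does kernel gradient descent find the target?* The error of an iterate is continuous, while the MEE risk can favor errors that jump by the distance between two modes of the noise. The iterates may therefore approach a discontinuous function. Such a tear need not be protected by any barrier, since sliding it out of the domain can lower the risk all the way to its minimum. The issue is whether it slides out before it becomes too sharp to move.

We make three contributions. (i) For the kernel used in the simulations of [8], we prove that the tear can stay in place. The distributed algorithm is then inconsistent on an open set of targets, although its risk is invex and every parameter except $h$ is chosen as in [8]. (ii) For two-point noise and its Gaussian convolutions we find the exact critical bandwidth for consistency. We also give a symmetric noise with exponential tails for which every fixed bandwidth fails. (iii) We prove a deterministic inequality for moving fronts, which allows for discrete time, sampling errors and the pairwise interaction.

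Section 2 states the results. Section 3 gives a concentration inequality for the gradient, and Section 4 collects deterministic lemmas. The proofs are completed in Section 5. Section 6 works out an example, and Section 7 discusses what remains open. Table 1 lists the recurring notation.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $N,\ k,\ m$ | total sample size, number of machines, local sample size $N/k$ |
| $\tau$ | $1+\sum_{t=1}^T\eta_t$, where $\eta_t$ are the step sizes |
| $\widetilde f$ | the function $f(x)-f(x')$ |
| $\Vert\cdot\Vert$ | the $L^2$ norm for Lebesgue measure |
| $\Vert\cdot\Vert_\rho$ | the norm of $L^2_{\rho_{\mathcal X}\times\rho_{\mathcal X}}$ |
| $x_0$ | the median of $\rho_{\mathcal X}$ |
| $W$ | the window smoothed by the noise, see (3) |

## 2 Main results

Let $\mathcal X=[0,1]$ and let $\rho_{\mathcal X}$ have a density bounded between two positive constants. We take $K(x,x')=1+\min\{x,x'\}$, so that $\mathcal H_K=H^1[0,1]$ and $\|f\|_K^2=f(0)^2+\|f'\|^2$. The model is
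$$Y=f_\rho(X)+\epsilon,\qquad f_\rho\in\mathcal H_K,$$
where $\epsilon$ is independent of $X$. No moment condition is needed. Fix $h>0$ and put $g_h(z)=e^{-z^2/(2h^2)}$. The empirical MEE risk of a sample $D$ is
$$\mathcal R_D(f)=-\frac{h^2}{|D|^2}\sum_{(x,y),(x',y')\in D}g_h\big(y-y'-\widetilde f(x,x')\big).$$

**Definition 2.1.** *Let $D$ consist of $N$ independent observations, divided into subsets $D_1,\dots,D_k$ of size $m$ independently of their values. For step sizes $0<\eta_t\le1$, the distributed kernel gradient descent MEE algorithm is*
$$f_{1,D_l}=0,\qquad f_{t+1,D_l}=f_{t,D_l}-\eta_t\nabla\mathcal R_{D_l}(f_{t,D_l}),\qquad \bar f_{t,D}=\frac1k\sum_{l=1}^kf_{t,D_l},\tag{1}$$
*where the gradient is taken in $\mathcal H_K$.*

We call the algorithm *consistent* at $f_\rho$ if $\|\widetilde{\bar f}_{T+1,D}-\widetilde f_\rho\|_\rho\to0$ in probability. As $N\to\infty$, we allow any parameters with
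$$\tau:=1+\sum_{t=1}^T\eta_t\to\infty,\qquad \frac{\tau^{3/2}\log(2k)}{m}\to0.\tag{2}$$
This includes the choices in [8, Theorem 2.2]. There $\tau\asymp N^{1/(2r+s)}$ and $m\ge N^{(r+s+1/2)/(2r+s)}$, where the source exponent satisfies $r>\frac12$ and, for the present kernel, the capacity exponent satisfies $s\ge\frac12$.

With $\epsilon'$ an independent copy of $\epsilon$, the expected risk is
$$\mathcal R(f)=-\iint W\big(\widetilde f_\rho-\widetilde f\big)\,d\rho_{\mathcal X}d\rho_{\mathcal X},\qquad W(z)=h^2\,\mathbb E\,g_h(z+\epsilon-\epsilon').\tag{3}$$
A simple observation is that this risk is always invex.

**Proposition 2.2.** *The stationary points of $\mathcal R$ in $\mathcal H_K$ are the functions $f_\rho+\mathrm{const}$, and they are global minimizers.*

Our main assumption is that $W$ has a local maximum at some $a>0$ such that
$$W(z)+W(z-a)\le W(0)+W(a),\qquad\forall\,z\in\mathbb R.\tag{4}$$

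**Theorem 2.3.** *Assume that $W$ has a local maximum at $a>0$ satisfying (4). For every $\alpha>0$ there are a nonempty open set $\mathcal U\subset\mathcal H_K$ and a constant $c^*>0$ with the following property. For all $f_\rho\in\mathcal U$, all step sizes and all $T,k,m$, with confidence at least $1-2k\exp(-c^*m\tau^{-3/2})$,*
$$\big|\widetilde f_\rho(x,x')-\widetilde{\bar f}_{t,D}(x,x')-a\big|\le\alpha\tag{5}$$
*for all $t\le T+1$, $x\ge x_0+\alpha$ and $x'\le x_0-\alpha$. In particular, if $\alpha$ is small and (2) holds, then with probability tending to one,*
$$\min_{t\le T+1}\big\|\widetilde{\bar f}_{t,D}-\widetilde f_\rho\big\|_\rho\ge\frac a2 .$$

Thus no rule for stopping earlier can help. The set $\mathcal U$ is a neighborhood of a steep ramp of height $a$ and is invariant under adding constants. The eigenfunctions of the pairwise integral operator $L_{\widetilde K}$ of [8] span a dense subspace of $\mathcal H_K$ modulo constants. Hence $\mathcal U$ contains targets satisfying the source condition $\widetilde f_\rho\in\operatorname{Ran}L_{\widetilde K}^r$ for every $r$.

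The next result shows that the failure is not caused by sampling, and that the iterates do not come to rest.

**Theorem 2.4.** *In the setting of Theorem 2.3, let $f_\rho\in\mathcal U$ and $\sum_t\eta_t=\infty$. Define the data-free sequence by $f_1=0$ and $f_{t+1}=f_t-\eta_t\nabla\mathcal R(f_t)$. Then $f_t$ satisfies (5) for all $t$, and the oscillation of $f_\rho-f_t$ tends to zero on each of $[0,x_0-\alpha]$ and $[x_0+\alpha,1]$. Moreover $\nabla\mathcal R(f_t)\to0$, no subsequence of $\{f_t\}$ converges uniformly, and $\|f_t\|_K\to\infty$.*

A second mode of $W$ is necessary for failure.

**Theorem 2.5.** *If $W$ is nonincreasing on $[0,\infty)$ and (2) holds, then the algorithm is consistent at every $f_\rho\in\mathcal H_K$.*

**Corollary 2.6.** *Assume (2).*

*(a) Let $\epsilon=b(\xi-p)+\sigma Z$, where $b>0$, $\sigma\ge0$, $\xi$ is Bernoulli with parameter $p\in(0,1)$, and $Z$ is an independent standard normal variable. There is $\beta_p\in(0,\infty)$, depending only on $p$, such that the algorithm is consistent at every $f_\rho\in\mathcal H_K$ if and only if*
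$$h^2+2\sigma^2\ge(b/\beta_p)^2 .$$
*Otherwise the conclusions of Theorems 2.3 and 2.4 hold.*

*(b) If $\epsilon$ takes the values $\pm8^n$, $n\ge1$, with probabilities proportional to $e^{-8^n}$, then these conclusions hold for every $h>0$.*

The constant $\beta_p$ is identified in Section 5.4. Numerically, $\beta_{1/2}\approx2.63$. When $\sigma=0$, the output is bounded and the noise is centered. For the smooth targets in $\mathcal U$ all hypotheses of [8, Theorem 2.2] then hold, so the bandwidth term in that theorem cannot be deleted even when the risk is invex.

The closest phenomena we know come from phase transitions. Dissipative dynamics can fail to minimize an energy [1], and a convolution model can have stationary discontinuous fronts between wells of unequal depth [2]. Those equations differ from (1), and we use no result about them. Two standard ideas do enter our proofs. One is the monotonicity of the error in nonlinear Landweber iteration [6], which we localize with a Caccioppoli type weight. The other is the rising sun argument of F. Riesz.

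## 3 A concentration inequality for the gradient

Below, $c$ and $C$ denote positive constants that depend only on $h$, $\rho_{\mathcal X}$, the noise law and $a$, unless stated otherwise.

We work with the error $u=f_\rho-f$, and put $\mathcal E(u)=\mathcal R(f_\rho-u)$ and $\mathcal E_D(u)=\mathcal R_D(f_\rho-u)$. Both functionals are invariant under adding constants. Hence their gradients $v$ satisfy $v(0)=\langle v,1\rangle_K=0$ and $\langle v,\phi\rangle_K=\int v'\phi'$. Since $W$ is even,
$$\langle\nabla\mathcal E(u),\phi\rangle_K=\int F_u(u(x))\,\phi(x)\,d\rho_{\mathcal X},\qquad F_u(z)=-2\int W'(z-u(x'))\,d\rho_{\mathcal X}(x').\tag{6}$$

We use the following consequence of [11, Theorem 3.5].

**Lemma 3.1.** *Let $\xi_1,\dots,\xi_m$ be independent and identically distributed in a separable Hilbert space, with norm at most $M$. Then the norm of $\frac1m\sum_i\xi_i-\mathbb E\xi_1$ exceeds $z$ with probability at most $2\exp(-mz^2/(8M^2))$.*

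**Theorem 3.2.** *Let $\tau\ge1$, $B,\zeta>0$ and $|D|=m$. With confidence at least $1-2\exp\big(-cm\zeta^2(1+B)^{-2}\tau^{-3/2}\big)$, all $u,\phi\in\mathcal H_K$ with $\|u'\|\le B\sqrt\tau$ satisfy*
$$\big|\langle\nabla\mathcal E_D(u)-\nabla\mathcal E(u),\phi\rangle_K\big|\le\frac\zeta{\sqrt\tau}\|\phi\|+\frac\zeta\tau\big(\|\phi'\|+\|\phi u'\|\big).\tag{7}$$

*Proof.* Let $\nu$ be the centered normal law with variance $h^{-2}$. Let $P$ and $P_m$ be the law and the empirical law of $(X,\epsilon)$. Since $g_h(z)=\int e^{i\omega z}d\nu(\omega)$,
$$\mathcal E_D(u)=-h^2\int\big|P_me^{i\omega(\epsilon+u)}\big|^2d\nu(\omega),$$
and the same formula with $P$ gives $\mathcal E$.

Give the complex space $H^1[0,1]$ the norm $\|\Phi\|_\tau^2=\|\Phi\|^2+\|\Phi'\|^2/\tau$. Then
$$\|\Phi\|_\infty^2\le\|\Phi\|^2+2\|\Phi\|\|\Phi'\|\le2\sqrt\tau\,\|\Phi\|_\tau^2 .$$
Let $\Lambda_\omega$ be the dual norm of the functional $\Phi\mapsto(P_m-P)[e^{i\omega\epsilon}\Phi(X)]$, and put $\Lambda^2=\int\Lambda_\omega^2\,d\nu$. Lemma 3.1, applied in the space of $L^2(\nu)$ functions with values in the dual space, gives
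$$\mathbf{Prob}\{\Lambda>z\}\le2\exp\big(-mz^2/(16\sqrt\tau)\big).$$

Differentiating the formulas for $\mathcal E_D$ and $\mathcal E$, we bound the left side of (7) by
$$2h^2\int|\omega|\,\Lambda_\omega\Big(\|\phi e^{i\omega u}\|_\tau+C\|\phi\|\,\|e^{i\omega u}\|_\tau\Big)d\nu .$$
Here $\|e^{i\omega u}\|_\tau\le1+B|\omega|$ and $\|\phi e^{i\omega u}\|_\tau\le\|\phi\|+\tau^{-1/2}(\|\phi'\|+|\omega|\|\phi u'\|)$. By the Cauchy–Schwarz inequality the bound is at most
$$C(1+B)\Lambda\Big(\|\phi\|+\tau^{-1/2}\big(\|\phi'\|+\|\phi u'\|\big)\Big).$$
Taking $z=\zeta/(C(1+B)\sqrt\tau)$ proves the theorem. □

## 4 Lemmas

The function $W$ is positive, even and real analytic. It tends to zero at infinity together with its derivatives, and $|W''|\le1$. The representation $W(z)=h^2\int\cos(\omega z)\,|\mathbb Ee^{i\omega\epsilon}|^2d\nu$ shows that $W''(0)<0$ and that $W(z)<W(0)$ for $z\neq0$. Hence
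$$W(0)-W(z)\ge c\min\{z^2,1\}.\tag{8}$$

**Lemma 4.1.** *If $u$ is continuous and $F_u(u(x))=0$ for all $x$, then $u$ is constant.*

*Proof.* Otherwise the analytic function $F_u$ vanishes on an interval, and hence everywhere. Then $\int W(z-u)\,d\rho_{\mathcal X}$ does not depend on $z$. But it is positive and tends to zero as $z\to\infty$. □

Proposition 2.2 follows from (6), Lemma 4.1 and (8).

We next describe the risk near a torn state. For $d>0$ let $I_-=[0,x_0-d]$ and $I_+=[x_0+d,1]$, and let $\rho_\pm$ be $\rho_{\mathcal X}$ conditioned on $I_\pm$. Put $\mathcal E^*=-\frac12(W(0)+W(a))$ and
$$\Delta_\infty(u)=\max_{I_+\times I_-}|\widetilde u-a|,\qquad\Delta_1(u)=\iint|\widetilde u-a|\,d\rho_+d\rho_- .$$
These quantities impose no condition on $u$ between $I_-$ and $I_+$.

**Lemma 4.2.** *Under the assumption of Theorem 2.3, there are $\lambda\in(0,1]$ and $q\ge2$ such that the following hold whenever $\Delta_\infty(u)+d\le\lambda$.*

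*(i) $\mathcal E(u)\ge\mathcal E^*+c\,\Delta_1(u)^q-Cd^{q/(q-1)}$.*

*(ii) $\|\nabla\mathcal E(u)\|_K\le C(\Delta_\infty(u)+d)$.*

*(iii) There are numbers $z_\pm(u)$ such that $|u-z_\pm|\le C(\Delta_\infty(u)+d)$ on $I_\pm$, and $(z-z_\pm)F_u(z)\ge c(z-z_\pm)^2$ for $|z-z_\pm|\le\lambda$.*

*Proof.* By analyticity, $W(a)-W(z)\ge c|z-a|^q$ near $a$ for some $q\ge2$. Let $p_\pm=\rho_{\mathcal X}(I_\pm)\le\frac12$ and $p_0=1-p_+-p_-\le Cd$. Both $p_+^2+p_-^2$ and $2p_+p_-$ equal $\frac12-p_0+O(d^2)$. We split the integral defining $-\mathcal E(u)$ according to the positions of the two points.

* Pairs in the same side interval contribute at most $(p_+^2+p_-^2)W(0)$.
* Pairs in opposite side intervals contribute at most $2p_+p_-(W(a)-c\Delta_1^q)$, by Jensen's inequality.
* Pairs with both points in the middle contribute at most $Cd^2$.
* By (4), for all $z$ we have $W(z-u(x))+W(z-u(x'))\le W(0)+W(a)+C|\widetilde u(x,x')-a|$. Since $2p_\pm\le1$, pairs with exactly one point in the middle contribute at most $p_0(W(0)+W(a)+C\Delta_1)$.

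The terms $p_0(W(0)+W(a))$ cancel, which leaves
$$-\mathcal E(u)\le-\mathcal E^*-c\Delta_1^q+Cd\Delta_1+Cd^2 .$$
Young's inequality gives (i).

The oscillation of $u$ on each of $I_\pm$ is at most $2\Delta_\infty$. Therefore, uniformly in $z$,
$$F_u(u(1)+z)=-W'(z)-W'(z+a)+O(\Delta_\infty+d),$$
and the same holds for the derivatives in $z$. The main term vanishes at $z=0$, with derivative $-W''(0)-W''(a)>0$. For small $\lambda$, we thus have $F_u'\ge c$ on a fixed neighborhood of $u(1)$, and $F_u$ has a zero $z_+$ within $C(\Delta_\infty+d)$ of $u(1)$. The same argument applies at $u(0)$, with $-a$ in place of $a$. This proves (iii). It also gives (ii), because $\|\nabla\mathcal E(u)\|_K\le\int|F_u(u)|\,d\rho_{\mathcal X}$ and $F_u$ is bounded. □

By (i), moving a tear a distance $d$ from the median releases only $o(d)$ of risk. The next lemma will show that such a move costs an amount of order $d$.

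**Lemma 4.3.** *Let $0<L\le1$, $\lambda>0$, $\eta_i\in(0,1]$, $w_1,\dots,w_n\in H^1[0,L]$ and $0\le R_1\le\dots\le R_n\le L/8$. Assume that*

*(a) $|w_i(R_i)|\ge\lambda$ whenever $R_i>R_{i-1}$;*

*(b) $|w_i|\le\lambda/4$ on $[L/8,L]$ for all $i$;*

*(c) $\|w_1'\|_{L^2[R_1,L]}\le\lambda/12$.*

*Put $\chi_i(x)=(x-R_i)_+$ and*
$$J_i=\int(\chi_i^2-\chi_{i+1}^2)(w_{i+1}')^2,\qquad \mathcal M_i=\frac{\|w_{i+1}'-w_i'\|^2}{\eta_i}+\eta_i\|\chi_iw_i\|^2+J_i .$$
*Then $R_n-R_1\le6400\,\lambda^{-2}\sum_{i<n}\mathcal M_i$.*

*Proof.* Let $\gamma=(\lambda/80)^2$. Suppose that the conclusion fails, and replace $n$ by the first index at which it fails. Write $R=R_n$, $b_i=R-R_i$ and $\tau_i=\sum_{i\le l<n}\eta_l$. Subtracting the valid inequality at $i$ from the violated one at $n$ gives
$$\sum_{i\le l<n}\mathcal M_l<\gamma b_i,\qquad i<n.\tag{9}$$
In particular $b_{n-1}>0$, so $|w_n(R)|\ge\lambda$ by (a). The Cauchy–Schwarz inequality also gives
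$$\|w_n'-w_i'\|^2\le\tau_i\sum_{i\le l<n}\mathcal M_l.\tag{10}$$

We choose a length $\ell$ that the front has covered in a time of about $\ell^{-2}$. Let $i_*$ be the largest $i<n$ with $\tau_ib_i^2\ge1$, or $i_*=1$ if there is none. Put
$$\ell=\min\big\{b_{i_*},\ \tau_{i_*+1}^{-1/2}\big\},$$
with $0^{-1/2}=\infty$. Then $0<\ell\le L/8$ and $b_{i_*+1}\le\ell$.

*Step 1: distances below $\ell$.* On $[R,L]$ we have $\chi_i^2-\chi_{i+1}^2\ge b_i^2-b_{i+1}^2$. Summing over $i_*\le i<n$ and using (9), we find an index $i\in(i_*,n]$ with
$$\int_R^L(w_i')^2\le\gamma/b_{i_*}\le\gamma/\ell .$$
For this index, (9) and (10) give $\|w_n'-w_i'\|^2\le\ell^{-2}\gamma\ell$. Hence $\int_R^L(w_n')^2\le4\gamma/\ell$, and
$$|w_n(x)-w_n(R)|\le\sqrt{8\gamma},\qquad R\le x\le R+2\ell.\tag{11}$$

*Step 2: distances above $\ell$.* Put $i_0=i_*$ if $\ell=b_{i_*}$, and $i_0=i_*+1$ otherwise. In both cases $i_0<n$ and
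$$\sum_{i_0\le l<n}\mathcal M_l\le\gamma\ell,\qquad\text{and}\qquad\tau_{i_0}\ge\ell^{-2}\ \text{ or }\ i_0=1.\tag{12}$$
Let $\ell_j=2^j\ell$, and let $j_*$ be the first $j\ge0$ with $\ell_j\ge L/8$. For $j\le j_*$ let $\mu_j$ be the mean of $w_n$ on $Q_j=[R+\ell_j,R+2\ell_j]\subset[0,L]$. By (b), $|\mu_{j_*}|\le\lambda/4$.

Fix $j<j_*$. Suppose first that $\tau_{i_0}\ge\ell_j^{-2}$, and let $i_1\ge i_0$ be the largest index with $\tau_{i_1}\ge\ell_j^{-2}$. Then $\tau_{i_1}\le\ell_j^{-2}+1\le2\ell_j^{-2}$. By (12), some $i\in[i_1,n)$ satisfies $\|\chi_iw_i\|^2\le\gamma\ell\,\ell_j^2$. Since $\chi_i\ge\ell_j$ on $Q_j\cup Q_{j+1}$, the means of $w_i$ on these two intervals are at most $\sqrt{\gamma\ell/\ell_j}$ in absolute value.

If instead $\tau_{i_0}<\ell_j^{-2}$, then $i_0=1$, and we take $i=1$. By (c), the two means of $w_1$ differ by at most $\sqrt{3\ell_j}\,\lambda/12$.

In either case, (10) and (12) give $\|w_n'-w_i'\|^2\le2\gamma\ell\,\ell_j^{-2}$. So the oscillation of $w_n-w_i$ on $Q_j\cup Q_{j+1}$ is at most $\sqrt{6\gamma\ell/\ell_j}$. It follows that
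$$|\mu_j-\mu_{j+1}|\le5\sqrt\gamma\,2^{-j/2}+\sqrt{3\ell_j}\,\lambda/12 .$$
We sum over $j<j_*$, where $\ell_j<1/8$, and add (11). This yields
$$|w_n(R)|\le20\sqrt\gamma+\frac\lambda4+|\mu_{j_*}|\le\frac{3\lambda}4,$$
a contradiction. □

The last lemma verifies (4) for mixtures. It is proved in the appendix.

**Lemma 4.4.** *Let $M\ge2$, $\beta>0$ and $V_\beta(z)=Mg_1(z)+g_1(z-\beta)+g_1(z+\beta)$. Either $V_\beta$ is nonincreasing on $[0,\infty)$, or it has a local maximum at some $a\in(2,\beta)$ for which (4) holds with $V_\beta$ in place of $W$.*

## 5 Proof

### 5.1 The solution path for a single data set

Fix a subset $D_l$, and put $u_t=f_\rho-f_{t,D_l}$ and $v_t=\nabla\mathcal E_{D_l}(u_t)$. Then $u_1=f_\rho$ and $u_{t+1}=u_t-\eta_tv_t$.

Since $|h^2g_h''|\le1$ and $|\widetilde\phi|\le\|\phi'\|$, the gradients of $\mathcal E_{D_l}$ and $\mathcal E$ are 1-Lipschitz. Each step therefore lowers $\mathcal E_{D_l}\in[-h^2,0]$ by at least $\frac12\eta_t\|v_t'\|^2$. Consequently, for $t\le T+1$,
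$$\sum_{i\le T}\eta_i\|v_i'\|^2\le2h^2,\qquad\|u_t'\|\le B\sqrt\tau\quad\text{if }B\ge\|f_\rho'\|+\sqrt2h.\tag{13}$$

Assume now that (7) holds for $D_l$ with such a $B$. Taking $\phi=v_t-\nabla\mathcal E(u_t)$, which satisfies $\|\phi\|_\infty\le\|\phi'\|$, we obtain
$$\|v_t-\nabla\mathcal E(u_t)\|_K\le(2+B)\zeta/\sqrt\tau.\tag{14}$$
The Lipschitz property of $\nabla\mathcal E$ then gives
$$\mathcal E(u_{t+1})\le\mathcal E(u_t)-\frac{\eta_t}4\|v_t'\|^2+\frac{\eta_t}\tau(2+B)^2\zeta^2.\tag{15}$$
The data-free sequence satisfies all these relations with $\zeta=0$.

### 5.2 The tear stays in place

We may assume that $\alpha<a$ and that $\alpha$ is small compared with the constant $\lambda$ of Lemma 4.2. We then take $d\le\alpha^2$ sufficiently small, and set $\delta=d^{q/(q-1)}$. The constants $c,C$ below do not depend on $\alpha$, $d$ or $T$.

Let $S$ equal $0$ to the left of $x_0-\delta$, equal $a$ to the right of $x_0+\delta$, and be linear in between. Define
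$$\mathcal U=\{f\in\mathcal H_K:\|f'-S'\|<\delta\},\qquad B=\|S'\|+1+\sqrt2h,\qquad\zeta=\frac{\sqrt\delta}{2+B}.$$

**Theorem 5.1.** *If $f_\rho\in\mathcal U$ and (7) holds with these $B$ and $\zeta$, then $\Delta_\infty(u_n)\le\alpha$ for all $n\le T+1$.*

*Proof.* We have $|\widetilde u_1-\widetilde S|\le\delta$. Hence $\Delta_\infty(u_1)\le\delta$ and $\mathcal E(u_1)\le\mathcal E^*+C\delta$.

Suppose that the claim holds for all indices below $n$. Lemma 4.2(ii) and (14) give $\|v_{n-1}'\|\le C\alpha$, so $\Delta_\infty(u_n)\le C\alpha$. As $\alpha$ is small, Lemma 4.2 applies to $u_1,\dots,u_n$, and
$$|u_i-z_\pm(u_i)|\le\lambda/4\quad\text{on }I_\pm,\qquad i\le n.\tag{16}$$
Summing (15) and using Lemma 4.2(i), we get
$$\sum_{i<n}\eta_i\|v_i'\|^2+\Delta_1(u_n)^q\le C\delta.\tag{17}$$

We treat the right side of the median. Translate $x_0$ to the origin, let $L=1-x_0$, and put $w_i=u_i-z_+(u_i)$ on $[0,L]$. Define the front
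$$R_i=\max\Big(\{\delta\}\cup\{x\in[0,L]:|w_j(x)|\ge\lambda\text{ for some }j\le i\}\Big).$$
By (16), $R_i\le d\le L/8$. Since $\|w_1'\|_{L^2[\delta,L]}\le\delta$, we have $R_1=\delta$. Thus the assumptions of Lemma 4.3 hold, and we use its notation.

Let $A_i=\|\chi_iw_i'\|^2$, so that $A_1\le\delta^2$. For $i<n$ let $\phi=\chi_i^2w_i$, extended by zero to the left. From $w_{i+1}'=w_i'-\eta_iv_i'$ we obtain
$$A_{i+1}+J_i=A_i-2\eta_i\int v_i'\phi'+4\eta_i\int\chi_iw_iv_i'+\eta_i^2\|\chi_iv_i'\|^2.$$
On the support of $\chi_i$ we have $|w_i|\le\lambda\le1$. Hence
$$\|\phi\|\le\|\chi_iw_i\|,\qquad\|\phi'\|+\|\phi u_i'\|\le2\|\chi_iw_i\|+2\sqrt{A_i}.$$
By (6), (7), Lemma 4.2(iii) and the lower bound on the density,
$$\int v_i'\phi'\ge c\|\chi_iw_i\|^2-\frac{3\zeta}{\sqrt\tau}\|\chi_iw_i\|-\frac{2\zeta}\tau\sqrt{A_i}.$$
Young's inequality now gives
$$A_{i+1}+J_i+c\,\eta_i\|\chi_iw_i\|^2\le\Big(1+\frac{\eta_i}{\tau}\Big)A_i+C\eta_i\|v_i'\|^2+C\frac{\eta_i\zeta^2}\tau .$$
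Since $\sum_{i\le T}\eta_i\le\tau$, iterating this inequality and using (17) yields
$$\max_{i\le n}A_i+\sum_{i<n}\big(J_i+\eta_i\|\chi_iw_i\|^2\big)\le C\delta.\tag{18}$$

By (17) and (18), $\sum_{i<n}\mathcal M_i\le C\delta$. Lemma 4.3 gives $R_n\le C\delta$. This is at most $d/2$ when $d$ is small, because $\delta=o(d)$. Consequently
$$\int_d^L|w_n'|\le\sqrt{A_n}\,\Big(\int_d^\infty\frac{dx}{(x-d/2)^2}\Big)^{1/2}\le C\sqrt{\delta/d}.$$
The mirror image of this argument gives the same bound for the oscillation of $u_n$ on $I_-$. Therefore
$$\Delta_\infty(u_n)\le\Delta_1(u_n)+C\sqrt{\delta/d}\le C\delta^{1/q}+C\sqrt{\delta/d}\le\alpha$$
for small $d$. This completes the induction. □

### 5.3 The distributed and data-free sequences

*Proof of Theorem 2.3.* By Theorem 3.2, inequality (7) holds for all $k$ subsets with confidence at least $1-2k\exp(-c^*m\tau^{-3/2})$. On this event Theorem 5.1 gives (5) for each local estimator, and hence for their average. The pairs $(x,x')$ in (5), together with their transposes, have measure $\frac12-O(\alpha)$. The error is therefore at least $a/\sqrt2-O(\alpha)$. □

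*Proof of Theorem 2.4.* Theorem 5.1 and the bound (18) hold for every $T$. Let $\theta_t$ denote either $\|v_t\|_K$ or the distance of $u_t$ from the constants in $L^2(I_\pm)$. By (17), (18) and $R_t\le d/2$, we have $\sum_t\eta_t\theta_t^2<\infty$. The gradients are bounded, so $|\theta_{t+1}-\theta_t|\le C\eta_t$.

Since $\sum_t\eta_t=\infty$, we have $\liminf\theta_t=0$. Each passage of $\theta_t$ from above $2z$ to below $z>0$ contributes at least $z^3/C$ to the series. Hence $\theta_t\to0$. By (18), $u_t'$ is bounded in $L^2(I_\pm)$, so the oscillation of $u_t$ on $I_\pm$ also tends to zero.

If a subsequence of $u_t$ converged uniformly to $u$, then (6) and $v_t\to0$ would give $F_u(u)=0$. By Lemma 4.1, $u$ would be constant, contradicting $\Delta_\infty(u)\le\alpha<a$. Bounded subsets of $\mathcal H_K$ are relatively compact in $C[0,1]$, so $\|f_t\|_K\to\infty$. □

### 5.4 The critical bandwidth

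*Proof of Theorem 2.5.* Here the constants may depend on $f_\rho$. Let $B_1^2=\|f_\rho'\|^2+2h^2+1$. If $\|u'\|\le B_1$, then
$$\langle\nabla\mathcal E(u),u\rangle_K=-\iint\widetilde u\,W'(\widetilde u)\,d\rho_{\mathcal X}d\rho_{\mathcal X}\ge c\|\widetilde u\|_\rho^2.\tag{19}$$
Indeed, $-zW'(z)\ge cz^2$ on some interval $|z|\le z_0$, which proves (19) when the oscillation of $u$ is at most $z_0$. The functions with $\|u'\|\le B_1$ and oscillation at least $z_0$ form a compact set in $C[0,1]$ modulo constants. On this set the middle expression in (19) is continuous. It is also positive, because $-zW'(z)\ge0$ everywhere and $\{0<|\widetilde u|<z_0\}$ is a nonempty open set.

Assume (7) for $D_l$ with $\zeta\le1$, and apply it to $\phi=u_t-\int_0^1u_t$. As long as $\|u_t'\|\le B_1$, we obtain from (19) that
$$\|u_{t+1}'\|^2\le\|u_t'\|^2-c\,\eta_t\|\widetilde u_t\|_\rho^2+C\eta_t\zeta/\tau+\eta_t\|v_t'\|^2 .$$
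For $\zeta\le1/C$, induction and (13) give $\|u_t'\|\le B_1$ for all $t\le T+1$, and $\sum_{t\le T}\eta_t\|\widetilde u_t\|_\rho^2\le C$. So some $t\le T$ has $\|\widetilde u_t\|_\rho^2\le C/(\tau-1)$.

By (8) and $|W''|\le1$, the quantity $\mathcal E(u)+W(0)$ is comparable to $\|\widetilde u\|_\rho^2$ when $\|u'\|\le B_1$. Summing (15) from this $t$ to $T$ therefore gives
$$\|\widetilde u_{T+1}\|_\rho^2\le C\big((\tau-1)^{-1}+\zeta^2\big).$$
By (2) and Theorem 3.2, for each fixed small $\zeta$ this holds on all machines with probability tending to one. It passes to the average by convexity. □

*Proof of Corollary 2.6.* (a) Put $H=\sqrt{h^2+2\sigma^2}$. Then $W(Hz)$ is a positive multiple of $V_\beta(z)$, with
$$\beta=\frac bH,\qquad M=\frac{p^2+(1-p)^2}{p(1-p)}\ge2 .$$
The set of $\beta$ for which $V_\beta$ is nonincreasing on $[0,\infty)$ is closed in $(0,\infty)$. It contains $(0,2]$ by Lemma 4.4. It is bounded, since $V_\beta(\beta/2)<V_\beta(\beta)$ for large $\beta$. Decreasing $\beta$ amounts to a Gaussian convolution followed by a rescaling, and both preserve symmetric unimodality. So the set is an interval $(0,\beta_p]$. Theorem 2.5 applies when $\beta\le\beta_p$, and Lemma 4.4 gives (4) when $\beta>\beta_p$.

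(b) The variable $\epsilon-\epsilon'$ takes no value in $(2\cdot8^n,7\cdot8^n)$, and it equals $7\cdot8^n$ with probability at least $ce^{-9\cdot8^n}$. For large $n$,
$$W(4\cdot8^n)\le h^2e^{-2\cdot64^n/h^2}<W(7\cdot8^n).$$
Hence $W$ has local maxima at arbitrarily large points $a$. For such an $a$ and $z\le a/2$, Taylor's formula gives
$$W(a-z)-W(a)\le\min\{z^2,1\}\sup_{t\ge a/2}\big(W(t)+|W''(t)|\big).$$
By (8), this is at most $W(0)-W(z)$ once $a$ is large. The symmetry $z\mapsto a-z$ gives (4). □

## 6 An example

Let $X$ be uniform on $[0,1]$ and let $\epsilon=\pm1$ with equal probabilities. By Corollary 2.6, the algorithm is consistent at every target exactly when $h\ge2/\beta_{1/2}\approx0.76$. Failure at $h=2/3$ can be checked by hand: here $M=2$, $\beta=3$ and $V_3(2)<0.9<1<V_3(3)$.

In this example no barrier separates the starting point from the target. Take $f_\rho=S$ and slide the ramp by putting $u^\theta(x)=S(x-\theta)$ for $0\le\theta\le\frac12+\delta$. Then $f_\rho-u^\theta$ is a continuous path in $\mathcal H_K$ from $0$ to $f_\rho$.

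Let $z=u^\theta(1)$. For $0<\theta<\frac12+\delta$, the law of $u^\theta(X)$ consists of a uniform part on $[0,z]$ and masses $\pi_0>\pi_1\ge0$ at $0$ and $z$. Increasing $\theta$ transfers mass from $z$ to $0$ at unit rate. The uniform part interacts equally with both endpoints, so
$$\frac d{d\theta}\mathcal E(u^\theta)=-2(\pi_0-\pi_1)\big(W(0)-W(z)\big)<0 .$$
The risk thus decreases strictly along a path from the initial point to the target. Gradient descent has no other stationary point to converge to, and still it stays away from the target forever.

## 7 Conclusions and Discussions

Invexity of the MEE risk does not guarantee consistency of kernel gradient descent, even when the target is smooth and can be reached along a descending path. Moving a tear away from the median costs more risk than it releases. Averaging does not repair the tear, because all machines make it in the same short interval and with the same sign.

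Three questions remain. First, the two criteria meet for the mixtures in Corollary 2.6, but a general $W$ may have secondary modes none of which satisfies (4). We do not decide that case.

Second, the weighted estimate (18) uses that the kernel has order one and that the domain is an interval. Smoother kernels, and higher dimensions where the tear would be a hypersurface, need a new argument.

Third, Theorem 2.4 covers all times, while the finite sample statement requires $\tau$ to be small compared with $(m/\log(2k))^{2/3}$. This contains the stopping rules of [8]. We have not determined how much longer the tear survives once the local machines begin to fit the noise.

## Appendix

*Proof of Lemma 4.4.* Write $g=g_1$, $V=V_\beta$ and $\varphi(t)=tg(t)$. Then
$$\psi(t):=-V'(t)=M\varphi(t)-\varphi(\beta-t)+\varphi(\beta+t)=\varphi(t)\,\Gamma(t),$$
where
$$\Gamma(t)=M+2g(\beta)\sum_{n\ge0}\Big(1-\frac{\beta^2}{2n+1}\Big)\frac{(\beta t)^{2n}}{(2n)!}.$$
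The coefficients of the series change sign at most once, from negative to positive. So on $[0,\infty)$ the function $\Gamma$ first decreases, possibly on an empty interval, and then increases to infinity. Since $\varphi'\ge-2e^{-3/2}>-0.45$,
$$\psi(t)\ge t\,(Mg(t)-0.9),\qquad t\ge0,\tag{20}$$
and the right side is positive on $(0,1]$.

Suppose that $V$ is not nonincreasing on $[0,\infty)$. Then $\psi$ has exactly two positive zeros $1<a_0<a$, and $\Gamma$ is nonnegative and decreasing on $[0,a_0]$. The point $a$ maximizes $V$ on $[a_0,\infty)$, and $\psi'(a)\ge0$.

We first show that $2.15<a<\beta$. Put $a'=\beta-a$. From $\psi(a)=0$ we get $\varphi(a')=M\varphi(a)+\varphi(\beta+a)$, so $a'>0$. Since $\varphi'(t)/\varphi(t)=1/t-t$ is decreasing,
$$0\le\psi'(a)\le\varphi(a')\Big(\frac1a-a+\frac1{a'}-a'\Big).$$
This forces $a'\le1/a<1$. Hence $2\varphi(a)\le\varphi(a')\le\varphi(1/a)$, that is,
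$$\log2\le\tfrac12(a^2-a^{-2})-2\log a .$$
The right side increases with $a$, and at $a=2.15$ it is below $0.68<\log2$. So $a>2.15$.

By symmetry it suffices to prove (4) for $z\le a/2$. The Fourier transform of $V$ is nonnegative, so $V\le V(0)$. Thus (4) holds whenever $a-z\ge a_0$. For the remaining range $a-a_0\le z\le a/2$, it is enough to show that $V(z)+V(a-z)$ is nonincreasing, that is, $\psi(a-z)\le\psi(z)$.

Let $z\le\frac12$. Evaluating $\varphi''$ at its critical points $t^2=3\pm\sqrt6$ shows that $-1.4\le\varphi''\le0.4$ on $[0,\infty)$. Hence $\psi''\le0.4M+1.8$ on $[0,a]$. Taylor's formula at $a$ and (20) give
$$\psi(a-z)\le z(0.1M+0.45)\le z(0.88M-0.9)\le\psi(z).$$

Let $z\ge\frac12$. The function $\log\varphi(z)-\log\varphi(a-z)$ is concave on $(0,a/2]$ and vanishes at $a/2$. It is positive at $\frac12$, because $\varphi(a-\frac12)\le\varphi(1.65)<0.43<\varphi(\frac12)$. Hence $\varphi(z)\ge\varphi(a-z)$. Also $\Gamma(z)\ge\Gamma(a-z)\ge0$, since $z\le a-z\le a_0$. Multiplying the two inequalities completes the proof. □

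## References

[1] J. M. Ball, P. J. Holmes, R. D. James, R. L. Pego, and P. J. Swart. On the dynamics of fine structure. *Journal of Nonlinear Science*, 1:17–70, 1991.

[2] P. W. Bates, P. C. Fife, X. Ren, and X. Wang. Traveling waves in a convolution model for phase transitions. *Archive for Rational Mechanics and Analysis*, 138:105–136, 1997.

[3] A. Ben-Israel and B. Mond. What is invexity? *Journal of the Australian Mathematical Society, Series B*, 28:1–9, 1986.

[4] J. Fan, T. Hu, Q. Wu, and D.-X. Zhou. Consistency analysis of an empirical minimum error entropy algorithm. *Applied and Computational Harmonic Analysis*, 41:164–189, 2016.

[5] X. Guo, T. Hu, and Q. Wu. Distributed minimum error entropy algorithms. *Journal of Machine Learning Research*, 21:1–31, 2020.

[6] M. Hanke, A. Neubauer, and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numerische Mathematik*, 72:21–37, 1995.

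[7] T. Hu, Q. Wu, and D.-X. Zhou. Convergence of gradient descent for minimum error entropy principle in linear regression. *IEEE Transactions on Signal Processing*, 64(24):6571–6579, 2016.

[8] T. Hu, Q. Wu, and D.-X. Zhou. Distributed kernel gradient descent algorithm for minimum error entropy principle. *Applied and Computational Harmonic Analysis*, 49:229–256, 2020.

[9] S.-B. Lin and D.-X. Zhou. Distributed kernel-based gradient descent algorithms. *Constructive Approximation*, 47:249–276, 2018.

[10] J.-Y. Meng, Z.-C. Guo, and Y. Mao. Generalization analysis of distributed kernel-based robust gradient descent algorithms. arXiv:2609.11712, 2026.

[11] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

[12] M. Syed, P. Pardalos, and J. Principe. Invexity of the minimum error entropy criterion. *IEEE Signal Processing Letters*, 20(12):1159–1162, 2013.

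[13] Y. Zhang, J. C. Duchi, and M. J. Wainwright. Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. *Journal of Machine Learning Research*, 16:3299–3340, 2015.
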